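# A short proof of a convergence theorem for zero points and equilibrium problems in uniformly smooth and strictly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saewan, Kumam and Cho studied a shrinking projection method for finitely many maximal monotone operators and monotone generalized equilibrium problems with a common solution. Their main theorem gives strong convergence in a uniformly smooth and strictly convex Banach space with the Kadec-Klee property, for resolvent parameters bounded away from zero. We give a short proof. One elementary inequality shows that the images of the iterates under the duality mapping form a Cauchy sequence, and the same inequality handles all the intermediate resolvent steps. The Kadec-Klee property enters only in the last line. Without it, the iterates still converge weakly and their images converge in norm. It is also enough that no sequence of parameters tends to zero.

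**MSC:** 47H05; 47H09; 47J25

**Keywords:** maximal monotone operator; shrinking projection method; generalized equilibrium problem; duality mapping

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$. We call $E$ *uniformly smooth* when the quotients $(\|x+ty\|-\|x\|)/t$ converge as $t\to0$, uniformly over unit vectors $x,y$, and *strictly convex* when its unit sphere contains no segment. It has the *Kadec-Klee property* when $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ together force $x_n\to x$. In a uniformly smooth space, each $x$ determines a unique $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. This defines the *duality mapping* $J$ and the *Lyapunov functional*

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2. \tag{1.1}$$

We consider two problems. An operator $B\subset E\times E^*$ is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ whenever $(x,x^*),(y,y^*)\in B$, and *maximal monotone* if, in addition, it has no proper monotone extension. The first problem asks for a point of

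$$B^{-1}0=\{z\in E:(z,0)\in B\}. \tag{1.2}$$

For the second, take a closed convex set $C\subset E$, a bifunction $f:C\times C\to\mathbb R$ and a mapping $A:C\to E^*$. The *generalized equilibrium problem* asks for a point of

$$\mathrm{GEP}(f,A)=\{z\in C: f(z,y)+\langle y-z,Az\rangle\ge0\text{ for all }y\in C\}. \tag{1.3}$$

In 2008, Takahashi, Takeuchi and Kubota [1] introduced the shrinking projection method in Hilbert spaces. In uniformly convex and uniformly smooth spaces, its convergence can be proved by showing that the iterates form a Cauchy sequence; see Qin, Cho and Kang [2] and, recently, Uba [3]. That argument uses uniform convexity to conclude that $\|x-y\|$ is small when $\phi(x,y)$ is small. Kimura and Takahashi [4] replaced it by Mosco convergence of the shrinking sets, and so reached reflexive, strictly convex spaces with the Kadec-Klee property and a Fréchet differentiable norm.

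Aoyama, Kimura and Takahashi [5] showed how to express an equilibrium problem as a zero point problem. Compositions of mappings of resolvent type were treated by Aoyama, Kohsaka and Takahashi [6] and by Sabach [7], under hypotheses which, for the functional $\phi$, include uniform convexity.

In 2013, Saewan, Kumam and Cho [8, Theorem 3.1] stated a strong convergence theorem for finitely many problems (1.2) and (1.3) in a uniformly smooth and strictly convex space with the Kadec-Klee property. Their proof runs a weak compactness argument five times: for the iterates, for two auxiliary sequences and for two families of partial products. It then verifies the two kinds of problem separately.

Our purpose is to give a short proof of that theorem. The point is that the Cauchy argument does not need uniform convexity of $E$ if it is applied to $\{Jx_n\}$ instead of $\{x_n\}$. Uniform smoothness alone makes $\|Jx-Jy\|$ small when $\phi(y,x)$ is small, on bounded sets. We therefore keep all the sequences in $E^*$ until they have converged there.

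The ingredients have earlier sources. The Cauchy estimate is the one in [2], the reduction of (1.3) to (1.2) is from [5], and summing the resolvent inequalities along a product is standard, as in [6, 7]. Lemma 2.2(1) is a dual form of a result of Kamimura and Takahashi [9, Proposition 2]. Our contribution is to combine them so that neither Mosco convergence nor the repeated compactness arguments are needed. Apart from textbook facts about $J$, we quote only the existence theorems needed to define the algorithm.

## 2 Preliminaries

From now on, $E$ is uniformly smooth and strictly convex, and $C\subset E$ is nonempty, closed and convex. We use the following textbook facts [10, 11]:

1. $E$ is reflexive, and $J:E\to E^*$ is bijective and strictly monotone;
2. $2J$ is the derivative of $\|\cdot\|^2$, and $J$ is uniformly norm-to-norm continuous on bounded sets;
3. $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)=0$ only when $x=y$.

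Expanding (1.1) gives the three-point identity

$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle y-z,Jx-Jy\rangle. \tag{2.1}$$

On a nonempty closed convex set $D$, the continuous, coercive, strictly convex function $\phi(\cdot,x)$ has a unique minimizer $y=\Pi_Dx$, Alber's *generalized projection* [12]. The first-order condition at $y$ reads $\langle y-z,Jx-Jy\rangle\ge0$ for $z\in D$. Hence (2.1) gives

$$\phi(z,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(z,x),\qquad z\in D. \tag{2.2}$$

The usual conditions on a bifunction $f:C\times C\to\mathbb R$ are that, for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

We say that an operator $G\subset E\times E^*$ satisfies the *range condition* if $J+rG$ has range $E^*$ for every $r>0$. The next lemma collects the two classical theorems that make the resolvents exist.

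**Lemma 2.1**

(1) (Rockafellar [13]) *Every maximal monotone operator $B\subset E\times E^*$ satisfies the range condition.*

(2) (Blum and Oettli [14]; see also [15]) *If $f$ satisfies* (A1)–(A4), *$r>0$ and $x\in E$, then some $z\in C$ satisfies $f(z,y)+\frac1r\langle y-z,Jz-Jx\rangle\ge0$ for all $y\in C$.*

The first part of the following lemma is our main tool. The second part is the familiar norm-to-weak continuity of $J^{-1}$.

**Lemma 2.2**

(1) *For every bounded set $D\subset E$ and every $\varepsilon>0$ there is $M>0$ such that*

$$\|Jx-Jy\|\le\varepsilon+M\phi(y,x),\qquad y\in D,\ x\in E. \tag{2.3}$$

(2) *If $Jy_n\to Jp$, then $\|y_n\|\to\|p\|$ and $y_n\rightharpoonup p$.*

*Proof* (1) Choose $t>0$ such that $\|J(y+h)-Jy\|\le\varepsilon$ whenever $y\in D$ and $\|h\|\le t$. For such $y$ and $h$, identity (2.1) with middle point $y+h$ gives

$$\phi(y,x)\ge2\langle h,Jx-J(y+h)\rangle\ge2\langle h,Jx-Jy\rangle-2t\varepsilon .$$

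Taking the supremum over $h$ gives (2.3) with $M=1/(2t)$.

(2) We have $\|y_n\|=\|Jy_n\|\to\|p\|$, and so

$$\phi(y_n,p)+\phi(p,y_n)=2\langle y_n-p,Jy_n-Jp\rangle\to0.$$

The function $\phi(\cdot,p)$ is weakly lower semicontinuous and vanishes only at $p$. Thus $p$ is the only weak cluster point of the bounded sequence $\{y_n\}$, and $y_n\rightharpoonup p$ by reflexivity. □

The last two lemmas are known (see [5, 13, 16]; the test point in Lemma 2.3(2) goes back to Minty [17]). We include their proofs.

**Lemma 2.3** *Let $G\subset E\times E^*$ be monotone and satisfy the range condition.*

(1) *For $x\in E$ and $r>0$, exactly one point $y$, written $J_r^Gx$, satisfies $\bigl(y,\frac1r(Jx-Jy)\bigr)\in G$. Moreover,*

$$\phi(q,y)+\phi(y,x)\le\phi(q,x),\qquad q\in G^{-1}0. \tag{2.4}$$

(2) *A point $p$ lies in $G^{-1}0$ if and only if $\langle w-p,w^*\rangle\ge0$ for all $(w,w^*)\in G$. In particular, $G^{-1}0$ is closed and convex.*

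*Proof* (1) The range condition provides $y$. If $y'$ is another such point, monotonicity gives $\langle y-y',Jy'-Jy\rangle\ge0$, so $y'=y$. Monotonicity also gives $\langle y-q,Jx-Jy\rangle\ge0$, and (2.4) follows from (2.1).

(2) Necessity follows from monotonicity. For sufficiency, take $w=J_1^Gp$ and $w^*=Jp-Jw$. Then $\langle w-p,Jp-Jw\rangle\ge0$, so $w=p$, $w^*=0$ and $(p,0)\in G$. □

**Lemma 2.4** *Let $f$ satisfy* (A1)–(A4), *let $A:C\to E^*$ be continuous and monotone, and put $\Theta(z,y)=f(z,y)+\langle y-z,Az\rangle$. Then*

$$G_\Theta=\{(z,z^*)\in C\times E^*:\Theta(z,y)\ge\langle y-z,z^*\rangle\text{ for all }y\in C\}$$

*is monotone and satisfies the range condition, and $G_\Theta^{-1}0=\mathrm{GEP}(f,A)$. Its resolvent $K_r^\Theta:=J_r^{G_\Theta}$ sends $x\in E$ to the unique $z\in C$ with*

$$\Theta(z,y)+\tfrac1r\langle y-z,Jz-Jx\rangle\ge0,\qquad y\in C. \tag{2.5}$$

*Proof* The bifunction $\langle y-z,Az\rangle$ vanishes on the diagonal, satisfies (A2), is continuous in $z$, and is continuous and affine in $y$. Hence $\Theta$ satisfies (A1)–(A4). For $(z,z^*),(w,w^*)\in G_\Theta$,

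$$\langle w-z,z^*-w^*\rangle\le\Theta(z,w)+\Theta(w,z)\le0,$$

so $G_\Theta$ is monotone. Condition (2.5) says exactly that $\bigl(z,\frac1r(Jx-Jz)\bigr)\in G_\Theta$. Since $J$ is onto, Lemma 2.1(2) gives the range condition. The zeros of $G_\Theta$ are the points of $\mathrm{GEP}(f,A)$ by definition. □

## 3 Main results

Below, $l,m\ge0$ are integers with $l+m\ge1$, and an empty composition is the identity.

**Theorem 3.1** *Let $E$ be a uniformly smooth and strictly convex real Banach space, and let $C\subset E$ be nonempty, closed and convex. For $1\le i\le m$, let $f_i:C\times C\to\mathbb R$ satisfy* (A1)–(A4), *let $A_i:C\to E^*$ be continuous and monotone, and put $\Theta_i(z,y)=f_i(z,y)+\langle y-z,A_iz\rangle$. For $1\le j\le l$, let $B_j\subset E\times E^*$ be maximal monotone with domain contained in $C$. Suppose that*

$$F=\bigcap_{i=1}^m\mathrm{GEP}(f_i,A_i)\cap\bigcap_{j=1}^lB_j^{-1}0\neq\emptyset .$$

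*Let $r_{i,n},\lambda_{j,n}$ be positive numbers with $\limsup_n r_{i,n}>0$ and $\limsup_n\lambda_{j,n}>0$ for each $i$ and $j$. Starting from $x_1\in E$ and $C_1=C$, define*

$$\begin{cases}
z_n=J^{B_l}_{\lambda_{l,n}}\circ\cdots\circ J^{B_1}_{\lambda_{1,n}}x_n,\\
u_n=K^{\Theta_m}_{r_{m,n}}\circ\cdots\circ K^{\Theta_1}_{r_{1,n}}z_n,\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_1 .
\end{cases} \tag{3.1}$$

*Then $\{x_n\}$ is well defined, $Jx_n\to J\Pi_Fx_1$ and $x_n\rightharpoonup\Pi_Fx_1$. If $E$ has the Kadec-Klee property, then $x_n\to\Pi_Fx_1$.*

This contains [8, Theorem 3.1], which assumes the Kadec-Klee property, $x_1\in C$, $r_{i,n}\ge a>0$ and $\liminf_n\lambda_{j,n}>0$.

*Proof* Put $N=l+m$. Rename $B_1,\dots,B_l,G_{\Theta_1},\dots,G_{\Theta_m}$ as $G_1,\dots,G_N$, and let $s_{k,n}$ be the parameter used with $G_k$ in round $n$. By Lemmas 2.1(1) and 2.4, Lemma 2.3 applies to each $G_k$. Thus $F=\bigcap_kG_k^{-1}0$ is a closed convex subset of $C$, and one round of (3.1) is the chain

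$$y_n^0=x_n,\qquad y_n^k=J^{G_k}_{s_{k,n}}y_n^{k-1}\quad(1\le k\le N),\qquad y_n^N=u_n .$$

We proceed in three steps, with $q$ denoting an arbitrary point of $F$.

*Step 1. The iterates are well defined and bounded.* Adding (2.4) along the chain gives

$$0\le\sum_{k=1}^N\phi(y_n^k,y_n^{k-1})\le\phi(q,x_n)-\phi(q,u_n). \tag{3.2}$$

The function $\phi(\cdot,x_n)-\phi(\cdot,u_n)$ is continuous and affine. By induction, therefore, every $C_n$ is closed, convex and contains $F$, and every $x_n$ is defined.

Put $d_n=\phi(x_n,x_1)$. By (2.2), and trivially for $n=1$,

$$\phi(z,x_n)\le\phi(z,x_1)-d_n,\qquad z\in C_n. \tag{3.3}$$

Taking $z=q$ and using (2.4), we get $d_n\le\phi(q,x_1)$ and $\phi(q,y_n^k)\le\phi(q,x_n)\le\phi(q,x_1)$. Hence all the points $y_n^k$ lie in one bounded set, on which we use (2.3).

*Step 2. The sequences $\{Jx_n\}$ and $\{Ju_n\}$ have a common limit.* For $\nu>n$ we have $x_\nu\in C_{n+1}\subset C_n$, so (3.1) and (3.3) give

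$$0\le\phi(x_\nu,u_n)\le\phi(x_\nu,x_n)\le d_\nu-d_n. \tag{3.4}$$

Thus the bounded sequence $\{d_n\}$ is nondecreasing, and the right side of (3.4) tends to $0$ as $n\to\infty$, uniformly in $\nu>n$. By (2.3), so do $\|Jx_n-Jx_\nu\|$ and $\|Ju_n-Jx_\nu\|$. Since $E^*$ is complete and $J$ is onto, there is $p\in E$ with $Jx_n\to Jp$ and $Ju_n\to Jp$.

*Step 3. The point $p$ equals $\Pi_Fx_1$.* The quantity $\phi(q,y)=\|q\|^2-2\langle q,Jy\rangle+\|Jy\|^2$ is a continuous function of $Jy$. So the right side of (3.2) tends to $0$, and (2.3) gives $Jy_n^{k-1}-Jy_n^k\to0$ for every $k$. Hence $Jy_n^k\to Jp$, and Lemma 2.2(2) gives $y_n^k\rightharpoonup p$.

Fix $k$ and $(w,w^*)\in G_k$. Since $G_k$ is monotone,

$$\Bigl\langle w-y_n^k,\ w^*-\frac{Jy_n^{k-1}-Jy_n^k}{s_{k,n}}\Bigr\rangle\ge0 .$$

Let $n\to\infty$ through indices along which $s_{k,n}$ is bounded away from $0$. The fraction tends to $0$ in norm, so $\langle w-p,w^*\rangle\ge0$. By Lemma 2.3(2), $p\in G_k^{-1}0$ for every $k$, that is, $p\in F$.

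Finally, $x_n\rightharpoonup p$ and $\|x_n\|\to\|p\|$ by Lemma 2.2(2). Therefore $\phi(p,x_1)=\lim_nd_n\le\phi(q,x_1)$ for every $q\in F$, which means that $p=\Pi_Fx_1$. If $E$ has the Kadec-Klee property, the same two limits give $x_n\to p$. □

**Remark 3.2** The shortest alternative proof that we can assemble from the literature combines [4] with [5]. It obtains the limit of $\{x_n\}$ from a theorem on projections onto Mosco convergent sets. It then needs further weak compactness and Kadec-Klee arguments, in $E^*$ and in $E$, for $\{u_n\}$ and the intermediate points. Here (2.3) does all three jobs, and a weak cluster point appears only in the proof of the standard Lemma 2.2(2). We do rely on uniform smoothness, which is a hypothesis of [8] but not of [4].

**Remark 3.3** Step 4 of the proof in [8] applies (2.4) to a product of resolvents, in the form $\phi(z_n,x_n)\le\phi(q,x_n)-\phi(q,z_n)$. This inequality can fail. In the Euclidean plane, let $B_1$ and $B_2$ be the normal cone operators of the lines $\mathbb R(1,1)$ and $\mathbb R(0,1)$, so that their resolvents are the orthogonal projections. For $x_1=(2,0)$ and $q=0$ we get $z_1=(0,1)$, and the inequality would read $5\le3$. The sum in (3.2) is the correct replacement.

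## 4 Applications

For $A:C\to E^*$, let $\mathrm{VI}(C,A)$ be the set of $z\in C$ such that $\langle y-z,Az\rangle\ge0$ for all $y\in C$. When $A$ is continuous and monotone, let $T_r^A$ be the resolvent given by (2.5) with $f=0$. The variational inequality results of [8, Section 4] now follow under the weaker assumption on the parameters.

**Theorem 4.1** *Let $E$, $C$, $A_i$, $B_j$, $r_{i,n}$ and $\lambda_{j,n}$ be as in Theorem 3.1, and suppose that*

$$F=\bigcap_{i=1}^m\mathrm{VI}(C,A_i)\cap\bigcap_{j=1}^lB_j^{-1}0\ne\emptyset .$$

*Generate $\{x_n\}$ by* (3.1) *with $T^{A_i}_{r_{i,n}}$ in place of $K^{\Theta_i}_{r_{i,n}}$. Then $x_n\rightharpoonup\Pi_Fx_1$, and the convergence is strong if $E$ has the Kadec-Klee property.*

*Proof* The zero bifunction satisfies (A1)–(A4), and $\mathrm{GEP}(0,A_i)=\mathrm{VI}(C,A_i)$. Apply Theorem 3.1. □

Taking $l=0$ gives the result for variational inequalities alone.

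**Corollary 4.2** *Let $E$, $C$, $A_i$ and $r_{i,n}$ be as in Theorem 3.1. Suppose that $E$ has the Kadec-Klee property and that $F=\bigcap_{i=1}^m\mathrm{VI}(C,A_i)\neq\emptyset$. For $x_1\in E$ and $C_1=C$, the sequence defined by*

$$\begin{cases}
u_n=T^{A_m}_{r_{m,n}}\circ\cdots\circ T^{A_1}_{r_{1,n}}x_n,\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_1
\end{cases}$$

*converges strongly to $\Pi_Fx_1$.*

## References

1. Takahashi, W, Takeuchi, Y, Kubota, R: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276-286 (2008)
2. Qin, X, Cho, YJ, Kang, SM: Convergence theorems of common elements for equilibrium problems and fixed point problems in Banach spaces. J. Comput. Appl. Math. **225**, 20-30 (2009)
3. Uba, MO: A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints. arXiv:2606.00575 (2026)
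4. Kimura, Y, Takahashi, W: On a hybrid method for a family of relatively nonexpansive mappings in a Banach space. J. Math. Anal. Appl. **357**, 356-363 (2009)
5. Aoyama, K, Kimura, Y, Takahashi, W: Maximal monotone operators and maximal monotone functions for equilibrium problems. J. Convex Anal. **15**, 395-409 (2008)
6. Aoyama, K, Kohsaka, F, Takahashi, W: Strongly relatively nonexpansive sequences in Banach spaces and applications. J. Fixed Point Theory Appl. **5**, 201-224 (2009)
7. Sabach, S: Products of finitely many resolvents of maximal monotone mappings in reflexive Banach spaces. SIAM J. Optim. **21**, 1289-1308 (2011)
8. Saewan, S, Kumam, P, Cho, YJ: Convergence theorems for finding zero points of maximal monotone operators and equilibrium problems in Banach spaces. J. Inequal. Appl. **2013**, 247 (2013)
9. Kamimura, S, Takahashi, W: Strong convergence of a proximal-type algorithm in a Banach space. SIAM J. Optim. **13**, 938-945 (2002)
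10. Cioranescu, I: Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems. Kluwer Academic, Dordrecht (1990)
11. Takahashi, W: Nonlinear Functional Analysis. Yokohama Publishers, Yokohama (2000)
12. Alber, YI: Metric and generalized projection operators in Banach spaces: properties and applications. In: Kartsatos, AG (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15-50. Dekker, New York (1996)
13. Rockafellar, RT: On the maximality of sums of nonlinear monotone operators. Trans. Am. Math. Soc. **149**, 75-88 (1970)
14. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
15. Takahashi, W, Zembayashi, K: Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces. Nonlinear Anal. **70**, 45-57 (2009)
16. Kohsaka, F, Takahashi, W: Strong convergence of an iterative sequence for maximal monotone operators in a Banach space. Abstr. Appl. Anal. **2004**, 239-249 (2004)
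17. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
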